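# Worst-Case Throughput of the $c\mu$-Rule in $n\times n$ Input-Queued Switches under Independent Batch Arrivals

Claude

*Autonomous unpublished manuscript*

## Abstract

The $c\mu$-rule keeps an input-queued switch stable when every port has load below $1/2$, but it is known to fail at some higher loads. The standard examples of failure just above $1/2$ coordinate the arrivals of different queues. We show that no coordination is needed. For every $\varepsilon>0$, every sufficiently large switch and every fixed priority order on its queues, we construct traffic of load below $1/2+\varepsilon$ under which some queue grows linearly. The arrivals come in bounded batches, are i.i.d. over time, and are independent across queues. Hence the guaranteed throughput of the greedy $c\mu$-rule tends to $1/2$ as the switch grows, whatever the costs. The same limit holds, in the worst case over costs, for the version that serves a matching of largest total cost. In contrast, the greedy rule guarantees $3/4$ for independent traffic supported on a forest. Our proof builds a feed-forward network that synchronizes many ports using only independent randomness, and then amplifies this synchronization along a tree.

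## 1 Introduction

An input-queued switch serves, in each time slot, a matching between its input and output ports. Max-weight scheduling chooses this matching from the queue lengths and is throughput optimal [11, 14]. When the queues have different holding costs, a simpler candidate is the $c\mu$-rule, which favors costly queues and observes only which queues are empty.

Lu, Squillante and Suk [10] compare the $c\mu$-rule with a flow-maximization policy in a fluid model of the switch. They give a $3\times3$ fluid example of load $0.9$ in which the $c\mu$-rule is unstable. Their underlying stochastic model has integer-valued arrivals that are i.i.d. over time and independent across queues. We ask how low the load can be in that model while the rule still fails.

Every maximal matching policy, and in particular the $c\mu$-rule, is rate stable below load $1/2$. This is the speedup-two theorem of Dai and Prabhakar [3], in the form without speedup given in [2]. Mneimneh and Siu [12] and Chaporkar et al. [2] show that the factor two is necessary for classes of priority and maximal schedulers, using worst-case traffic patterns. Li and Negi [8] study the choice of priorities for arrivals that need only satisfy a law of large numbers. For independent arrivals, instability inside the capacity region is known for maximum size matching [5, 11] and for the $c\mu$-rule in parallel server systems [6]. To our knowledge, none of this work determines the worst-case throughput of a priority rule in a switch with independent arrivals.

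There is good reason to expect independence to help. Suppose that queues $(1,2)$ and $(2,1)$ have rate $1/2$ and take priority over $(1,1)$. If their packets arrive in alternate slots, then $(1,1)$ is never served. If their arrivals are independent Bernoulli processes, then $(1,1)$ can be served in a quarter of the slots, and the critical load is $3/4$. To starve a queue at a load near $1/2$, its two ports must be busy at almost complementary times. Moreover, a priority rule is feed-forward, since no queue affects a queue of higher priority. The feedback behind the classical unstable networks [13] is therefore unavailable.

We prove that the answer is nevertheless $1/2$, and that in large switches no choice of priorities improves it. The proof has two parts.

- **Amplification.** Suppose that the leaves of a tree of ports are all busy together for a positive fraction of the time. At load about $a>1/2$, each level of the tree multiplies this fraction by nearly $a/(1-a)>1$, until some queue is overloaded.
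- **Synchronization.** Independent arrivals can make any number of ports busy together for a fraction of time that does not depend on that number. This is the main new step.

The construction uses very large switches and very large batches. It does not settle the case of Bernoulli arrivals.

Section 2 sets out the models. Section 3 states the results and describes the two constructions. The proofs are collected in Section 4, and Section 5 concludes.

## 2 Mathematical Models

We first fix notation and recall two standard results. We then describe the slotted switch and a continuous-time version of it, in which our constructions take place.

### 2.1 Technical Preliminaries

We write $|X|$ for the Lebesgue measure of a set of times and $\triangle$ for symmetric difference. The *load* of a queue is the mean work arriving per unit time. The load of a port is the total load of its queues.

**Loynes' theorem [9].** Suppose that the input and the service capacity of a queue are jointly stationary and ergodic, and that the mean capacity exceeds the load. Then
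$$q(t)=\sup_{s\le t}\big(\text{input in }[s,t]-\text{capacity in }[s,t]\big)$$
is a finite stationary workload process whose mean service rate equals the load. Almost surely, the queue started from any finite workload coincides with it after a finite time.

**Poincaré inequality [7, Theorem 18.7].** If $F$ is a square-integrable function of a Poisson process $\Xi$ with intensity measure $\Lambda$, then
$$\operatorname{Var}F\le\int \mathbb E\big[(F(\Xi+\delta_x)-F(\Xi))^2\big]\,\Lambda(dx).$$

### 2.2 Stochastic Models

The switch has $n$ inputs, $n$ outputs and one queue $e=(i,j)$ for each pair. In every slot, one packet leaves each queue of a matching of nonempty queues. By *independent arrivals* we mean the assumption of [10]: the numbers of packets arriving at the various queues in the various slots are independent, and their law depends only on the queue. The *load* of the switch is the largest load of a port.

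Let $Q_t(e)$ be the length of queue $e$ at time $t$. The switch is *rate stable* if $Q_t(e)/t\to0$ almost surely for every $e$.

A *priority rule* scans the queues in a fixed total order and serves each nonempty queue whose two ports are still free. Given positive costs $c(e)$, the $c\mu$-rule has two usual forms.

- The *greedy form* is the priority rule that orders the queues by decreasing cost, with ties broken in a fixed way.
- The *schedule form* serves a matching of nonempty queues that has the largest total cost.

The two forms coincide when the costs are distinct and each exceeds the sum of all smaller ones.

### 2.3 Continuous-Time Models

A *priority network* is a finite bipartite graph whose vertices are ports and whose edges are totally ordered queues. Jobs of positive real size arrive in continuous time.

The *opportunity set* $O_e$ consists of the times at which no higher-priority queue sharing a port with $e$ is in service. The *service set* $S_e$ consists of the times in $O_e$ at which $e$ holds work. On $S_e$, the queue is served at unit rate in order of arrival. A port may also be *blocked* on a given set of times, which is then removed from the opportunity sets of its queues.

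When all arrival times and sizes are integers, this is the slotted switch under a priority rule. Unless we say otherwise, the queues have independent Poisson arrivals with i.i.d. job sizes.

We will repeatedly use the following deterministic estimate.

**Proposition 2.1.** *Change the input of a priority network on $[0,t]$ in one of these ways:*

*(a) add or delete a total amount $m$ of work, possibly initial work;*

*(b) alter the blocked set of a port on a set of measure $m$;*

*(c) postpone by at most $m$ some work that arrives at one queue at one instant.*

*Then, within $[0,t]$, every $S_e$ and $O_e$ changes on a set of measure at most $Cm$, where $C$ depends only on the number of queues.*

## 3 Throughput of the $c\mu$-Rule

We state the main results first, followed by the three propositions from which the main theorem is assembled.

### 3.1 Main Results

**Theorem 3.1.** *For every $\varepsilon>0$ there is an $n_0$ with the following property. For every $n\ge n_0$ and every priority rule on the $n\times n$ switch, there are bounded independent arrivals of load less than $1/2+\varepsilon$ and a queue $e$ such that, from every initial state,*
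$$\liminf_{t\to\infty}Q_t(e)/t>0\quad\text{almost surely}.$$
*All arrival rates can be taken positive.*

The next proposition is elementary, and its first part is essentially the guarantee of [3]. The example in the introduction shows that the constant $3/4$ is sharp.

**Proposition 3.2.** *Under independent arrivals, every priority rule is rate stable at load at most $1/2$. If the queues with positive arrival rate form a forest, it is rate stable at every load below $3/4$.*

Let $\kappa_n(c)$ be the supremum of the numbers $\kappa$ such that the $c\mu$-rule is rate stable for all independent arrivals of load at most $\kappa$. The two results above, together with the guarantee for maximal matchings [2, 3], answer our question.

**Corollary 3.3.** *Both forms of the $c\mu$-rule satisfy $\kappa_n(c)\ge1/2$. As $n\to\infty$, we have $\sup_c\kappa_n(c)\to1/2$ for the greedy form and $\inf_c\kappa_n(c)\to1/2$ for the schedule form.*

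### 3.2 Amplification

Fix $a\in(1/2,1)$. Consider a complete $D$-ary tree of ports of height $K$, with its $N=D^K$ leaves at level $0$. Each edge is a *tree queue* with jobs of size $1/T$ and load $\lambda=a/D$. Queues at lower levels have higher priority. The queues joining a port to its children are ordered $1,\dots,D$.

The *pulsed input* $(T,b,J)$ is specified by a number $b\ge0$ and a random variable $J\ge0$. It gives each leaf an *external queue* of top priority, joined to a private port, with jobs of size $1/T$. These jobs arrive in two ways.

- Each leaf has its own Poisson stream of rate $bT$.
- There is a common rate-one Poisson process of *pulses*, marked by independent copies of $J$. Given the mark $J$ of a pulse, the leaves receive independent Poisson$(TJ)$ numbers of jobs at that instant.

This input is not independent across queues.

The corresponding *fluid model* is as follows. Each external queue has capacity $1$, receives fluid at rate $b$, and jumps by $J$ at each pulse. Let $1-y_0(t)$ be its service rate. All ports on a level behave identically. At a port of level $k+1$, child queue $j$ has workload $q_j$, capacity $o_j$ and service rate $s_j$, where
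$$o_j=y_k\Big(1-\sum_{i<j}s_i\Big),\qquad s_j=\begin{cases}o_j,&q_j>0,\\ \min(o_j,\lambda),&q_j=0,\end{cases}\qquad \dot q_j=\lambda-s_j. \tag{1}$$
The port then has free capacity $y_{k+1}=1-\sum_{j\le D}s_j$.

**Proposition 3.4.** *Fix the tree and a horizon $H$. Suppose that $b_T\to b$ and $J_T\Rightarrow J$ along a sequence $T\to\infty$. Start both the fluid model and the tree with pulsed input $(T,b_T,J_T)$ empty. Then, for every queue $f$,*
$$\mathbb E|S_f\cap[0,H]|\to\mathbb E\int_0^H s_f\,dt,\qquad \mathbb E|O_f\cap[0,H]|\to\mathbb E\int_0^H o_f\,dt .$$

The next proposition shows that any positive pulse load exhausts the capacity of some queue in a large enough tree.

**Proposition 3.5.** *Given $a\in(1/2,1)$ and $d>0$, there is a $K$ such that the following holds for all large $D$. Whenever $b+\mathbb EJ=1/4$ and $\mathbb EJ\ge d$, the fluid model started empty has a tree queue $e$ such that*

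*(i) for every queue $f$ preceding $e$, external queues included, $H^{-1}\mathbb E\int_0^H s_f\,dt$ converges to the load of $f$ as $H\to\infty$;*

*(ii) $H^{-1}\mathbb E\int_0^H o_e\,dt$ converges to a limit that is at most $\lambda$.*

### 3.3 Synchronization

We now imitate a pulsed input with independent arrivals. The constant $d$ below must not depend on $N$, because $d$ determines the size of the tree.

**Proposition 3.6.** *There is an absolute constant $d>0$ with the following property. For all positive integers $N$ and $T$, there are a priority network with independent Poisson arrivals, a number $b\ge0$ and a random variable $J\ge0$ such that:*

*(i) All ports have load at most $1/3$. There are $N$ distinguished input ports, called leaves, of load $1/4$.*

*(ii) We have $1/4-1/T\le b+\mathbb EJ\le1/4$ and $\mathbb EJ\ge d$. Also, $J$ is stochastically dominated by an exponential variable of mean one.*

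*(iii) Let $B_z$ be the set of times at which leaf $z$ is busy in the stationary regime. There are random sets $\hat B_z\subset[0,T]$ with $\mathbb E|\hat B_z\setminus B_z|\le1/T$. Their joint law is within total variation $1/T$ of the law on $[0,T]$ of the service sets of $N$ initially empty external queues under the pulsed input $(T,b,J)$.*

*The sets $\hat B_z$ are functions of the arrivals and of auxiliary independent Poisson processes.*

We describe the network before a final rescaling, which multiplies all times and sizes by an integer $L$. It has $L$ independent *sources*, which share only the leaves. Each source has a hub $w$, relays $u_1,\dots,u_{2G}$, trigger ports $x_1,\dots,x_{2G}$ and gates $g_1,\dots,g_G$. The queues are listed below in decreasing priority.

| Queue | Ports joined | Job size | Arrival rate of jobs |
|---|---|---|---|
| hub | $w$ and a private port | $\gamma$ | $1$ |
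| relay | $w$ and $u_i$ | $\eta$ | $\alpha_i/\eta$ |
| filler | $u_i$ and a private port | $\eta$ | $\gamma/\eta$ |
| trigger | $u_i$ and $x_i$ | $\sigma$ | $R$ |
| lock | $g_j$ and each of $x_{2j-1},x_{2j}$ | exponential, mean $1$ | $1/8$ |
| delivery | each gate and each leaf | $1/(LT)$ | $\rho=T/(4G)$ |

Within a row, queues are ordered by index, except that delivery queues are ordered first by leaf and then by gate. We require $\gamma\le1/8$, $R\sigma\le\gamma/2$ and $L\ge3N$. The relay loads are defined by $A_0=0$ and
$$\alpha_i=(1-\gamma)\frac{\gamma/2-A_{i-1}}{1-A_{i-1}},\qquad A_i=A_{i-1}+\alpha_i. \tag{2}$$
By induction, $\alpha_i>0$ and $A_i<\gamma/2$.

*Remark.* After a hub job, the relays receive bursts of work one after another. The fillers prolong these bursts, and (2) makes them all end at the same instant. All the triggers then enter service together. A gate with two nonempty locks is free only when both of its triggers are in service, so it holds its delivery jobs until such an instant. Each source is synchronized only briefly, but using many sources makes these events frequent.

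## 4 Proofs of Main Results

### 4.1 Proof of Proposition 2.1

Consider first a single queue, and measure all sets within $[0,t]$. Adding work $m$ raises the workload at all times. Hence the service set grows, and its measure grows by at most $m$.

Next, shrink the opportunity set $O$ to a set $O'$ by removing measure $m$. The workload again rises, so $S\cap O'\subset S'$ and $|S'|\le|S|$. Therefore $|S'\setminus S|\le|S\setminus S'|\le m$. For arbitrary $O$ and $O'$, passing through $O\cap O'$ gives
$$|S\triangle S'|\le2|O\triangle O'|. \tag{3}$$

If work arriving at time $s$ is postponed by at most $m$, the two inputs have the same service set once the opportunities in $[s,s+m]$ are removed. By (3), their original service sets differ in measure by at most $4m$.

In a network, $O_e$ changes only where a blocked set or an earlier service set changes. Induction along the priority order completes the proof. ∎

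### 4.2 Proof of Proposition 3.2

By Proposition 2.1(a), the initial state is immaterial, and we may discard queues of load zero. Let $\kappa$ be the load of the switch. We apply Loynes' theorem in priority order.

Suppose that the predecessors of $e$ are stationary, and let $\lambda_e>0$ be the load of $e$. Each port of $e$ is occupied by predecessors with probability at most $\kappa-\lambda_e$. If $\kappa\le1/2$, the mean capacity of $e$ is thus at least $1-2(\kappa-\lambda_e)>\lambda_e$.

In a forest, these two events depend on disjoint sets of arrival processes. If $\kappa<3/4$, the mean capacity is then at least
$$(1-\kappa+\lambda_e)^2>(1/4+\lambda_e)^2\ge\lambda_e .$$
In both cases the induction continues, and every queue is served at its arrival rate. ∎

### 4.3 Proof of Proposition 3.4

Couple the systems so that they have the same pulse times and their marks converge almost surely. By bounded convergence, it suffices to argue conditionally on the pulses and marks. The queues then have independent Poisson inputs, whose intensity measures have finitely many atoms and total mass $O(T)$ on $[0,H]$.

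*Concentration.* Adding one job changes $|O_f\cap[0,t]|$ by at most $C/T$. By the Poincaré inequality, this quantity has variance $O(1/T)$.

*Compactness.* Let $p_f^T(t)=\mathbb P(t\in S_f)$, with $p_f^T(t)=0$ for $t<0$. Delaying the whole input by $\tau$ replaces this function by $p_f^T(t-\tau)$. An input with the same law results from postponing each pulse batch by $\tau$ and deleting all other arrivals in $[0,\tau)$. Proposition 2.1 therefore gives
$$\int_0^H|p_f^T(t)-p_f^T(t-\tau)|\,dt\le C'\tau,$$
with $C'$ independent of $T$. By the Kolmogorov–Riesz criterion, the functions $p_f^T$ are relatively compact in $L^1[0,H]$.

*Identification.* We show in priority order that $p_f^T\to s_f$ in $L^1$. Let $f$ join a port $v$ to its $j$-th child. Then $t\in O_f$ exactly when the child is not serving one of its earlier queues and $v$ is not serving any of its queues $1,\dots,j-1$. These events depend on disjoint sets of arrival processes. The induction hypothesis and (1) thus give $\mathbb P(t\in O_f)\to o_f(t)$ in $L^1$. For an external queue this is trivial.

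By concentration and monotonicity, $|O_f\cap[0,t]|\to\int_0^to_f$ uniformly in probability. The cumulative input also converges uniformly in probability. Since
$$|S_f\cap[0,t]|=\inf_{0\le s\le t}\big(\text{input in }[0,s)+|O_f\cap[s,t]|\big),$$
the cumulative service converges to $\int_0^ts_f$, and so does its expectation. Every $L^1$ limit point of $p_f^T$ therefore equals $s_f$, which completes the induction. ∎

### 4.4 Proof of Proposition 3.5

Choose $K$ with $d\,(a/(1-a))^K>1$. Apply Loynes' theorem to the external queues, and then to the tree queues in priority order for as long as the mean capacity exceeds $\lambda$. If this procedure stops at a queue $e$, then (i) and (ii) hold, because the predecessors of $e$ coincide with their stationary versions after a finite time.

Suppose that it never stops, and consider the stationary model at time $0$. Every tree queue has $\mathbb Es_j=\lambda$. Also, $s_j=\lambda$ almost surely on $\{q_j=0\}$, because $\dot q_j=0$ almost everywhere on that set. Sibling capacities are nonincreasing in $j$, so $q_1\le\dots\le q_D$.

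Call level $k$ *saturated* if $y_k\le D^{-2}$, *slack* if $y_k\ge1-a$, and *intermediate* otherwise. Let $d_k$ and $\iota_k$ be the probabilities that it is saturated and intermediate, respectively. At the leaves, $y_0$ is either $0$ or $1-b\ge3/4$, and $d_0+(1-d_0)b=1/4$. Hence $\iota_0=0$ and $d_0\ge\mathbb EJ\ge d$.

Put $m=\lceil2\log D/\log(1/a)\rceil$, and consider a port of level $k+1$. If level $k$ is saturated, then $y_{k+1}\ge1-1/D$, so level $k+1$ is slack. If level $k$ is slack, there are three cases.

1. If $q_D=0$, then $y_{k+1}=1-a$, so level $k+1$ is slack.
2. If $q_{D-m}>0$, then each of the last $m$ queues multiplies the remaining capacity of the port by $1-y_k\le a$. So $y_{k+1}\le a^m\le D^{-2}$, and level $k+1$ is saturated.
3. Otherwise, the first nonempty queue is among the last $m$, and it is served at rate at least $(1-a)^2$. These $m$ queues have total mean service rate $m\lambda$, so this case has probability at most $m\lambda/(1-a)^2$.

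It follows that
$$\iota_{k+1}\le\iota_k+m\lambda/(1-a)^2. \tag{4}$$

The first $D-m$ queues have total mean service rate $a'=(D-m)\lambda$. Let $E$ be the event that $q_{D-m}>0$ and level $k$ is not saturated. The total service rate of these queues is at most $1/D$ when level $k$ is saturated, at most $1$ on $E$, and exactly $a'$ otherwise. Therefore
$$0\le d_k(1/D-a')+\mathbb P(E)(1-a').$$
Case 2 gives $d_{k+1}\ge\mathbb P(E)-\iota_k$, and so
$$d_{k+1}\ge\frac{a'-1/D}{1-a'}\,d_k-\iota_k. \tag{5}$$

As $D\to\infty$, we have $m\lambda\to0$ and $a'\to a$. By (4) and (5), $d_K\ge d\,(a/(1-a))^K-o(1)$, uniformly in $b$ and $J$. For large $D$ this exceeds $1$, a contradiction. ∎

### 4.5 Proof of Proposition 3.6

The hub and the relays have load at most $2\gamma$, and the trigger ports have load at most $\gamma+1/8$. Each gate has load $1/4+N/(4LG)$, and each leaf has load $1/4$. This proves (i). As in Section 4.2, the network has a stationary version, which we use throughout.

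Set
$$t_i=\frac{\gamma}{1-A_i},\qquad t^*=\frac{\gamma}{1-\gamma/2},$$
so that $\gamma=t_0<t_1<\dots<t_{2G}<t^*<1/2$. Call a relay *occupied* when it serves its relay queue or its filler. The first lemma shows that the relays are freed simultaneously.

**Lemma 4.1.** *Suppose that the hub queue, all relay queues and the filler of $u_i$ are empty at time $0$. Suppose also that the only hub arrival in $[0,v+2t^*]$ occurs at $v$. As $\eta\to0$, the following limits hold uniformly on this interval, in probability.*

*(i) The workload of the filler converges to a continuous function that is positive on $(v+t_{i-1},v+t^*)$.*

*(ii) The cumulative occupied time of $u_i$ converges to a function whose slope is at most $3\gamma/2$ outside $(v+t_{i-1},v+t^*)$.*

*Proof.* By the law of large numbers and the service formula of Section 4.3, we may compute with constant inflows $\alpha_i$ and $\gamma$. Measure time from $v$.

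The hub queue and relay queues $1,\dots,i$ together form a work-conserving system, which empties at $t_i$. Hence relay queue $i$ is unserved on $(0,t_{i-1})$ and is served at rate $1-A_{i-1}$ on $(t_{i-1},t_i)$. At all other times it is empty and is served at rate $\alpha_i$.

The filler is therefore empty until $t_{i-1}$, and then grows at rate $\gamma-A_{i-1}>0$ until $t_i$. From then until it empties, its workload is
$$\alpha_it-(1-\gamma)(t-t_{i-1}).$$
By (2), $\alpha_i=(1-\gamma)(1-t_{i-1}/t^*)$, so this decreasing function vanishes exactly at $t^*$. Outside $(t_{i-1},t^*)$, the relay is occupied at rate at most $\alpha_i+\gamma\le3\gamma/2$. ∎

Call a gate *closed* when it serves a lock queue, and *open* otherwise. A gate is closed exactly when it has a nonempty lock whose adjacent trigger queue is not in service.

Lock jobs at a gate finish at rate $1$ while the gate is closed. Add to these completion times the points of an independent rate-one Poisson process that fall while the gate is open, and call the result the *clock* of the gate. By lack of memory and Watanabe's characterization [1], the clocks are independent rate-one Poisson processes, independent of all arrival times.

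Put $h=T/L$. For each hub arrival $v$, call $v+t^*-\gamma h$ a *pulse* of the source. The *candidates* of a gate are the pulses of its source, the points of its clock, and the arrival times at its two trigger queues.

A time $s$ is *good* for gate $g$ if there is an $r\in[s,s+M]$, equal either to $s$ or to a candidate of $g$, such that:

- **(G1)** the gate is closed throughout $[s,r)$;
- **(G2)** its source has no pulse in $[s,r)$;
- **(G3)** the gate is closed for at most time $5\gamma h$ during $[r,r+h]$.

The least such $r$ is the *release time* $r_g(s)$. These notions do not depend on the delivery arrivals.

**Lemma 4.2.** *There is an absolute constant $p_0>0$ such that, for every $\theta>0$, there is an $M$ with the following property. For every $G$ and all small $\gamma$, we can choose $R$ and $\sigma$ so that, for all small $h$ and then all small $\eta$, every gate satisfies*
$$\mathbb P(0\text{ is good})\ge1-\theta,\qquad \mathbb P(0\text{ is good and }r_g(0)\text{ is a pulse})\ge p_0-\theta .$$

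*Proof.* Let $u_i$ and $u_{i'}$ be the relays that feed the gate, and let $v$ be the first hub arrival after $0$. Consider four events.

1. The ports $w,u_i,u_{i'}$ are idle at time $0$, so that all their queues are empty. By stationarity, this fails with probability at most $6\gamma$.
2. We have $v\le M-1$, and no other hub job arrives in $[-t^*,v+2t^*]$. This fails with probability at most $e^{1-M}+3t^*$.
3. Both trigger queues receive a job in $(v+t_{2G},v+t^*)$. This fails with probability at most $2e^{-R(t^*-t_{2G})}$.
4. Take the trigger arrivals, lock arrivals and clock points of the gate in $[0,M+1]$, together with $0$, $v+t_{i-1}$, $v+t_{i'-1}$ and $v+t^*$. Any two of these points are more than $\delta$ apart. The probability of failure tends to $0$ with $\delta$, and it does not depend on $\sigma$, $h$ or $\eta$.

Choose $M$, $\gamma$, $R$ and $\delta<t^*$, in this order, so that all four events hold with probability at least $1-\theta/2$. Then take $\sigma<\delta/4$ with $R\sigma\le\gamma/2$, and let $h<\sigma$. The first pulse after $0$ is $p=v+t^*-\gamma h\le M$.

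For small $\eta$, Lemma 4.1 gives two more properties of $u_i$, and likewise of $u_{i'}$, outside a further event of probability $\theta/2$:

- The relay is occupied throughout $[v+t_{i-1}+\delta,p]$.
- In any interval $I\subset[0,v+2t^*]$ disjoint from $(v+t_{i-1},v+t^*)$, it is occupied for at most $3\gamma|I|/2+\gamma h/2$.

Call a trigger job at $u_i$ *early* if it arrives before $v+t_{i-1}$, and similarly at $u_{i'}$. An early job is completed within time $2\sigma$, and no other trigger job is served before $p$. By event 4, the two trigger queues are never in service together during $[0,p)$.

Let $r$ be the first time of one of the following kinds:

(a) time $0$ or a clock point, at which both locks are empty;

(b) the arrival of an early trigger job, when the lock adjacent to the other trigger is empty;

(c) the pulse $p$.

Suppose that the gate is open at some $t\in[0,r)$. If both locks are empty at $t$, a time of kind (a) has already occurred. Otherwise, exactly one lock is nonempty, and its trigger is serving an early job that arrived within the last $2\sigma$. By event 4, the other lock was empty at that arrival, which was then a time of kind (b). Both cases contradict the choice of $r$. This proves (G1), and (G2) is immediate.

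We check (G3) for each kind.

- In case (a), no lock job arrives in $[r,r+h]$, so the gate stays open.
- In case (b), the trigger stays nonempty and the other lock stays empty on $[r,r+h]$. The gate is closed only while the relay of that trigger is occupied, which takes at most $2\gamma h$.
- In case (c), both triggers stay nonempty on $[p,p+h]$, by events 3 and 4. The gate is closed only while one of the two relays is occupied, which takes at most $\gamma h+2\cdot2\gamma h$.

So time $0$ is good.

Finally, let $p_0$ be the probability that $v\le1/2$ and that each lock receives a job of size greater than $2$ during $(-1,0)$. This is an absolute positive constant. When this event holds along with those above, both locks are nonempty on $[0,p]$ and the gate is closed on $[0,p)$. Time $0$ and the candidates in $[0,p)$ precede $p$ by more than $h$, so they violate (G3). Hence $r_g(0)=p$. ∎

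We now prove parts (ii) and (iii) of the proposition. Set $\theta=\min(1/T,p_0/2)$ and take $M$ from Lemma 4.2. Call a delivery job *good* if its arrival time $s$ is good for its gate $g$, and say that it is *released* at $r_g(s)$.

Let $\mathcal F$ be generated by all the randomness other than the delivery arrivals. Given $\mathcal F$, the release times for the different leaves are independent Poisson processes with a common intensity measure.

*Step 1: the law of the releases.* The *epochs* of a source are the candidates of its gates and the arrival times of its delivery jobs. They form a Poisson process of rate $\nu=1+G(2R+1+N\rho)$, which does not depend on $L$ or $\eta$. Mark each epoch by whether it is a pulse and by the number of jobs it releases to each leaf. The resulting marked process is stationary.

On $[0,h]$, this process is within total variation $2(\nu h)^2$ of the marked Poisson process with the same mean measure. Indeed, the two numbers of points have the same law, and exceed one with probability at most $(\nu h)^2/2$. On one-point configurations, both laws are dominated by the mean measure and fall short of it by mass at most $(\nu h)^2$.

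Superpose the $L$ sources and rescale time by $L$, as in the classical Palm–Khinchin theorem. The releases on $[0,T]$ are then within total variation $2\nu^2T^2/L$ of a time-homogeneous marked Poisson process. Its rates are those of a single source before rescaling.

*Step 2: the marks.* Pulses have rate one. At a pulse, the leaves receive conditionally independent Poisson numbers of jobs with a common mean. Let $TJ$ have the law of this mean at a typical pulse.

By (G2), $TJ$ is at most $G\rho=T/4$ times the time since the previous pulse of the source, which is exponential with mean one. By stationarity, jobs are released at pulses at the same rate at which such jobs arrive. Lemma 4.2 thus gives
$$\mathbb EJ\ge(p_0-\theta)/4\ge p_0/8=:d .$$

Any other epoch releases jobs of only one gate. If it releases several, they arrived at that gate within time $M$ of one another. The rate of such jobs is at most
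$$\xi=(GN\rho)(2MN\rho)=\frac{MN^2T^2}{8G}.$$
Delete these epochs from the marked Poisson process, at a cost of at most $T\xi$ in total variation. The remaining releases outside pulses are independent Poisson streams, one for each leaf. By symmetry they have a common rate, which we write as $bT$.

What remains is exactly the pulsed input $(T,b,J)$. The good jobs of each leaf have total rate between $(1-\theta)T/4$ and $T/4$. Hence
$$\tfrac14-\tfrac\theta4-\tfrac\xi T\le b+\mathbb EJ\le\tfrac14 .$$

*Step 3: the busy sets.* Return to the time unit before rescaling, and consider the good jobs of leaf $z$ that are released in $[0,h]$. Feed them, at their release times, to an initially empty unit-rate server. Let $\hat B_z\subset[0,h]$ be its busy set.

Let $X_z$ be the set of $t\in[0,h]$ at which the gate of one of these jobs, released by time $t$, is closed or is serving an earlier leaf. We claim that $\hat B_z\subset B_z\cup X_z$.

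By (G1), no job is served before its release. The unfinished work of the released jobs is therefore at least as large in the network as in the auxiliary server. So at any $t\in\hat B_z$, one of them is unfinished. If also $t\notin X_z$, then its gate is available, and $z$ serves either its queue or an earlier one. This proves the claim.

The expected number of these jobs is at most $LG\rho h=T^2/4$. By (G3), each contributes at most $5\gamma h$ to $X_z$ through closure of its gate.

To bound the other contribution, condition on $\mathcal F$ and on the arrivals for earlier leaves. These determine all service to earlier leaves, which totals at most $Nh$ over all gates. Each gate holds, in conditional expectation, at most $\rho(M+1)$ of the jobs under consideration. After rescaling, we obtain
$$\mathbb E|\hat B_z\setminus B_z|\le T\big(2\gamma T^2+N\rho(M+1)\big).$$

*Step 4: the parameters.* Make the remaining choices in the following order.

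1. Take $G$ so large that $T\xi$ and $TN\rho(M+1)$ are at most $1/(2T)$.
2. Take $\gamma$ small enough for Lemma 4.2, with $2\gamma T^3\le1/(2T)$.
3. Take $R$ and $\sigma$ from Lemma 4.2. This fixes $\nu$.
4. Take $L\ge3N$ so large that $h$ is small enough and $2\nu^2T^2/L\le1/(2T)$.
5. Take $\eta$ small enough for Lemma 4.2.

Steps 1–3 now give (ii) and (iii). ∎

### 4.6 Proof of Theorem 3.1

We may assume $\varepsilon<1/2$. Put $a=1/2+\varepsilon/4$ and take $d$ from Proposition 3.6. Take $K$ and $D$ from Proposition 3.5, with $\lambda=a/D<\varepsilon/4$. The tree is now fixed.

For each $T$, identify its $N=D^K$ leaves with those of the network of Proposition 3.6. Give the tree queues the lowest priorities, and omit the external queues. The combined network has independent Poisson arrivals.

By Proposition 3.6(ii), along a subsequence we have $b_T\to b$ and $J_T\Rightarrow J$, where $b+\mathbb EJ=1/4$ and $\mathbb EJ\ge d$. Let $e$ be the queue that Proposition 3.5 provides for this limit.

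*Step 1: instability in continuous time.* Run the synchronizing network in its stationary regime, and start the tree empty. The tree then evolves with each leaf $z$ blocked on $B_z$.

Fix $H\le T$. On $[0,H)$, run a second copy of the tree from empty, with the same arrivals but with leaf $z$ blocked on $\hat B_z$. Denote its opportunity and service sets by $\hat O_f$ and $\hat S_f$. Repeat this construction, shifted in time, on every interval $[jH,(j+1)H)$.

The concatenated sets are those of a single run of the tree, in which the work left at the end of each interval has been deleted from the input. Only the predecessors $f\prec e$ in the tree affect $O_e$. Proposition 2.1 and the ergodic theorem therefore give, almost surely,
$$\limsup_{t\to\infty}\frac{|O_e\cap[0,t]|}{t}\le\frac1H\Big(\mathbb E|\hat O_e|+C\sum_z\mathbb E|B_z\triangle\hat B_z|+C\sum_{f\prec e}\big(\lambda H-\mathbb E|\hat S_f|\big)\Big). \tag{6}$$
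The sets on the right are restricted to $[0,H)$, and $C$ depends only on the tree. Since $\mathbb E|B_z|=H/4$, Proposition 3.6(iii) gives
$$\mathbb E|B_z\triangle\hat B_z|\le H/4-\mathbb E|\hat B_z|+2/T .$$

Up to an error of $H/T$, each of $\mathbb E|\hat O_e|$, $\mathbb E|\hat S_f|$ and $\mathbb E|\hat B_z|$ can be computed under the pulsed input. Let $T\to\infty$ using Proposition 3.4, and then let $H\to\infty$ using Proposition 3.5. The two sums in (6) contribute nothing in the limit, and the first term contributes at most $\lambda$. We can thus fix $H$ and $T$ so that the right side of (6) is less than $\lambda+\varepsilon/8$.

Now raise the load of $e$ to $\lambda+\varepsilon/4$. This does not change $O_e$, so the workload of $e$ grows at rate at least $\varepsilon/8$. Every port has load at most $a+\lambda+\varepsilon/4<1/2+3\varepsilon/4$.

*Step 2: embedding in a given priority order.* The dynamics depend only on the order of the queues at each port. List the ports of our network as follows, by index within each group.

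- Inputs: hubs, private ports of fillers, trigger ports, leaves, and tree levels $2,4,\dots$
- Outputs: private ports of hub queues, relays, gates, and tree levels $1,3,\dots$

By inspection, every port ranks its queues by the position of the opposite port in these lists.

We use a simple case of the lexicographic Ramsey property (compare [4]). Let $m$ be the number of ports in the network, and let $n\ge n_0=m\,(m\cdot m!)!$. Given a priority order on the $n\times n$ switch, select any $m\cdot m!$ outputs. Each input ranks them in one of $(m\cdot m!)!$ ways, so some $m$ inputs rank them identically. Each selected output ranks these $m$ inputs in one of $m!$ ways, so some $m$ outputs rank them identically. Placing our two lists on these ports, in the common orders, reproduces the priorities of the network. The remaining queues receive no traffic for now.

*Step 3: slotted time.* Round all arrival times and job sizes up to multiples of a small $\tau$, and take $\tau$ as both the slot length and the packet size. Cap the number of packets arriving at each queue in each slot at a large constant. Give each unused queue Bernoulli arrivals of a small positive rate. The resulting arrivals are bounded, i.i.d. over time and independent across queues.

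Apply Proposition 2.1 to the whole switch, together with the strong law of large numbers. These changes can be made to alter all loads, and the upper density of $O_e$, by arbitrarily small amounts. The load therefore stays below $1/2+\varepsilon$, while the load of $e$ still exceeds the upper density of its opportunities. By Proposition 2.1(a), that density does not depend on the initial state. Hence $\liminf_t Q_t(e)/t>0$ almost surely. ∎

## 5 Conclusions

We determined the worst-case throughput of the $c\mu$-rule in large input-queued switches with independent batch arrivals. Independence raises the guarantee of a priority rule to $3/4$ on forests. On the full switch, the guarantee of every priority order falls to $1/2$ as the size grows, because the rule itself can create the correlations that starve a queue.

Two questions remain open here. Our gates are held closed by large batches, so the threshold for Bernoulli arrivals may be higher. Our proof also relies on strict priorities, so it does not cover the schedule form with equal costs, which is maximum size matching.
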